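# Which Feature Is Worth Its Price? Evaluating Intersections of Halfspaces Within a Polylogarithmic Factor

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Abstract

A classifier may depend on many features, each of which costs money to measure. We ask how closely an efficient policy can approach the best adaptive way of buying features to predict the classifier's answer. For an intersection of $d$ halfspaces in $n$ independent features, the best factor we know of in the literature is $O(\sqrt{n\log d})$ at constant error, for uniform bits. We remove the dependence on $n$. If some policy has expected price $C$, our polynomial-time policy spends at most $O(\varepsilon^{-6}\log^2 d)\,C$ on every input and has error at most $\varepsilon$ higher. This holds for all prices and all product distributions, with only black-box access to the classifier. It follows from a general bound for classifiers that tolerate a small amount of input noise. We also show that a power of $\log d$ is necessary. Unless NP has quasi-polynomial-time algorithms, one cannot efficiently distinguish instances with an error-free policy of price $C$ from instances in which every policy of price $(\log d)^{\gamma}C$ has error at least $0.4$, for an absolute $\gamma>0$. At constant error, the best efficient factor is therefore $(\log d)^{\Theta(1)}$. The exact exponent remains open.

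## 1 Introduction

A factory accepts a part if it passes one expensive stress test and the sum of $n$ cheap sensor readings is not unusually low. Half of the parts fail the stress test, and about 2% fail on the sensors. An inspector who buys only the stress test predicts the outcome with about 1% error. A second inspector always buys the measurement most likely to change the outcome, per unit of price. At suitable prices, this inspector spends $n^{0.49}$ times as much, reads only sensors, and is wrong about 49% of the time. How should the next measurement be chosen?

The acceptance rule is an intersection of two halfspaces. For one halfspace on independent bits, a factor of three is known even without errors [6]. For $d$ halfspaces, Blanc, Lange and Tan [4] analyse the second inspector's rule on uniform bits and obtain a factor $O(\sqrt{n\log d}/\varepsilon^2)$ with error $O(\varepsilon)$. Ghuge, Gupta and Nagarajan [8] obtain $O(d^2\log d)$ for a different task, in which both the policy and its competitor must identify a violated halfspace whenever they reject. That task can cost arbitrarily more than predicting the answer. These results leave two questions about prediction. Can the factor be independent of $n$? If so, how must it depend on $d$?

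We answer both, up to the exponent of a logarithm. Our policy makes one change to the second inspector's rule. When deciding what to buy next, it treats the values *already bought* as slightly unreliable. A new feature is then worth little if its effect is smaller than the doubt about the old ones. If redrawing a $\delta$ fraction of the features rarely changes the classifier's answer, this policy competes with every adaptive policy at $O(\delta^{-2}\varepsilon^{-2})$ times the price (Theorem 4). For intersections of halfspaces the factor is $O(\varepsilon^{-6}\log^2d)$ (Theorem 5). A reduction from label cover shows that a factor $(\log d)^\gamma$ is unavoidable, even for uniform bits at unit prices (Theorem 6).

## 2 Setting and terminology

Think of an input as a row of covered entries, each with a price. A policy uncovers entries one at a time and then names a label. It may run the classifier on simulated rows without paying. Table 1 lists the terms we use.

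The features $X_1,\ldots,X_n$ are independent and may be discrete or continuous. Feature $i$ has price $c_i>0$. The classifier $f$ takes values in a finite set $\mathcal Y$. Our algorithm needs to sample each feature's law and to evaluate $f$, and we count each such operation as one step.

**Table 1.** Notation for policies and classifiers.

| Term | Meaning |
|---|---|
| Policy $\pi$ | An adaptive rule that buys features and outputs a label. It may use a random seed independent of $X$. |
| Record $\sigma$ | The set $R$ of features bought so far, with their values $x_R$. |
| View | A policy's seed and final record. |
| $\operatorname{err}(\pi)$ | The probability that the output differs from $f(X)$. |
| Noisy copy $\tilde X$ | A copy of $X$ in which each feature is independently redrawn from its law with probability $\delta$. We write $\rho=1-\delta$. |
| Noise sensitivity | $\operatorname{NS}_\delta(f)=\Pr(f(X)\ne f(\tilde X))$. |
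| Halfspace | A condition $\sum_i w_i(x_i)\ge\theta$ with real functions $w_i$. This includes linear inequalities and one-hot encodings. |

Given a policy's seed and its record at any stage, the unbought features remain independent with their original laws. We use this fact throughout.

**Influence and noise.** Let $\mathbf f(x)\in\mathbb R^{\mathcal Y}$ be the unit vector indexed by $f(x)$. For a vector-valued function $G$ of independent features, write $\|G\|^2=\mathbb E|G|^2$, where $|\cdot|$ is the Euclidean norm. Let $E_i$ average over feature $i$, and put
$$
I_i(G)=\|G-E_iG\|^2,\qquad T_i=\rho\,\mathrm{Id}+\delta E_i,\qquad T_R=\prod_{i\in R}T_i .
$$
We call $I_i(G)$ the *influence* of feature $i$. The operator $T$ without a subscript applies noise to every argument of its function.

The Efron–Stein decomposition [14, Chapter 8] writes $G=\sum_S G_S$, where $G_S$ depends only on the features in $S$ and $E_iG_S=0$ for $i\in S$. The terms are orthogonal, and
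$$
I_i(G)=\sum_{S\ni i}\|G_S\|^2,\qquad TG=\sum_S\rho^{|S|}G_S .
$$

**The opening example.** For a uniform bit, $I_i(\mathbf f)$ is half the probability that flipping the bit changes the label. The second inspector therefore maximizes influence per unit price, with the bought features fixed at their values.

**Proposition 1 (Influence alone can mislead).** *There are intersections of two halfspaces on $n+1$ uniform bits with the following properties as $n\to\infty$. A policy of price $\sqrt n\ln n$ has limiting error below $0.012$. Buying by largest influence per unit price has limiting error above $0.48$ at every budget $o(n)$.*

*Proof.* Let $X_0,\ldots,X_n$ be uniform signs, with $c_0=\sqrt n\ln n$ and all other prices one. Accept when $X_0=1$ and $\sum_{i\ge1}X_i\ge-2\sqrt n$. Buying only $X_0$ gives limiting error $\Phi(-2)/2<0.012$, where $\Phi$ is the normal distribution function.

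Suppose that only cheap signs have been bought, at most $n/2$ of them, and that their sum is at most $\sqrt n$ in absolute value. By the local central limit theorem, each remaining cheap sign has influence $\Omega(1/\sqrt n)$. The rule therefore prefers it to $X_0$. Kolmogorov's inequality shows that the first $o(n)$ partial sums are all $o(\sqrt n)$ with probability tending to one. The rule then never buys $X_0$, and its posterior probability of acceptance tends to $\Phi(2)/2\in(0.48,0.5)$. ∎

## 3 Purchases when the classifier tolerates noise

In the example, one sensor can tip the result only when the sum is almost exactly at its threshold. The influence rule gives that event full weight, although recognizing it requires nearly all the other sensors. Adding noise to the record blurs the threshold and reduces this credit. We describe the resulting policy, bound the total influence it can collect, and then bound what a competitor can learn once influence has become expensive.

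For a record $\sigma=(R,x_R)$, define a function of the unbought features $z$ by
$$
F_\sigma(z)=(T_R\mathbf f)(x_R,z).
$$
Only the bought features receive noise. The *blurred-record policy* has a noise rate $\delta$, a budget $B$ and a sample size $N$. It uses fresh random draws at every step.

1. For each unbought feature $i$, draw $z$ from the law of the unbought features and obtain $z'$ by redrawing coordinate $i$. Draw two independent noisy copies $a,a'$ of $x_R$, and compute
$$
\tfrac12\big\langle \mathbf f(a,z)-\mathbf f(a,z'),\ \mathbf f(a',z)-\mathbf f(a',z')\big\rangle .
$$
Let $\hat I_i$ be the positive part of the average of $N$ independent repetitions.
2. Select the feature with the largest $\hat I_i/c_i$. If it fits in the remaining budget, buy it and return to step 1.
3. If it does not fit, or no feature remains, output the most frequent label among $N$ draws of $f(x_R,z)$.

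The quantity in step 1 lies in $[-1,1]$ and has mean $\frac12\mathbb E|F_\sigma(z)-F_\sigma(z')|^2=I_i(F_\sigma)$. Hence, given the record,
$$
\mathbb E\,|\hat I_i-I_i(F_\sigma)|\le N^{-1/2}. \tag{1}
$$

**Proposition 2 (Influence collected along a run).** *Suppose all features are bought in an adaptive order $i_1,\ldots,i_n$, giving records $\sigma_0,\ldots,\sigma_n$. For every classifier,*
$$
\mathbb E\sum_{t=1}^n I_{i_t}(F_{\sigma_{t-1}})\le\frac1{1-\rho^2}.
$$

*Proof.* Condition on the seed and on $\sigma_{t-1}$, and write $F=F_{\sigma_{t-1}}$ and $i=i_t$. The function $F_{\sigma_t}$ is $T_iF$ with coordinate $i$ fixed at $X_i$, which still has its original law. The two terms of $T_iF=E_iF+\rho(F-E_iF)$ are orthogonal. The conditional expectation of $\|F_{\sigma_t}\|^2$ is therefore
$$
\|T_iF\|^2=\|F\|^2-(1-\rho^2)I_i(F).
$$
Take expectations and sum over $t$. The squared norm starts at one and stays nonnegative. ∎

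This bound does not involve the total influence of $f$, which is of order $\sqrt n$ in the example. The second ingredient is a weighted form of the revealment inequality of Schramm and Steif [18]. The first paragraph of the proof is their argument, with a separate purchase probability kept for each feature.

**Proposition 3 (What a competitor can learn).** *Let $G$ be a square-integrable function of independent features. Suppose a policy has view $V$ and buys feature $i$ with probability $p_i$. Then*
$$
\mathbb E\,\big|\mathbb E[TG\mid V]-\mathbb EG\big|^2\le\frac{\rho^2}{1-\rho^2}\sum_i p_iI_i(G).
$$

*Proof.* Fix $j\ge1$, let $H_j=\sum_{|S|=j}G_S$, and let $J$ be the set of features bought. Condition on $V$. A term with $S\cap J=\varnothing$ is unchanged and has mean zero. Every other term becomes a function of fewer than $j$ unbought features, so it is orthogonal to each unchanged term. Jensen's inequality, applied to the sum of the changed terms, gives
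$$
\mathbb E\big[|H_j|^2\mid V\big]\ge\big|\mathbb E[H_j\mid V]\big|^2+\sum_{|S|=j,\ S\cap J=\varnothing}\|G_S\|^2 .
$$
Taking expectations and rearranging,
$$
\mathbb E\big|\mathbb E[H_j\mid V]\big|^2\le\sum_{|S|=j}\Pr(S\cap J\ne\varnothing)\,\|G_S\|^2\le A_j,
\qquad A_j:=\sum_{|S|=j}\sum_{i\in S}p_i\|G_S\|^2 .
$$

Now $TG-\mathbb EG=\sum_{j\ge1}\rho^jH_j$. By the triangle and Cauchy–Schwarz inequalities, the left side of the proposition is at most
$$
\Big(\sum_{j\ge1}\rho^j\sqrt{A_j}\Big)^2\le\frac{\rho^2}{1-\rho^2}\sum_{j\ge1}A_j .
$$
Finally, $\sum_jA_j=\sum_ip_iI_i(G)$. ∎

Proposition 2 uses the noise on bought features, and Proposition 3 will use the noise on unbought ones. Together they make one noisy copy of the input, so we pay for the noise only at the end.

**Theorem 4 (Competing with every adaptive policy).** *Let $\delta,\varepsilon\in(0,1)$, $B>0$ and $N=\lceil256n^4/(\delta^2\varepsilon^4)\rceil$. The blurred-record policy runs in time polynomial in $n$, $1/\delta$ and $1/\varepsilon$, and never spends more than $B$. For every policy $\pi$ of expected price $C\le B$, its error is at most*
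$$
\operatorname{err}(\pi)+2\operatorname{NS}_\delta(f)+\frac1{2\delta}\sqrt{\frac CB}+\varepsilon .
$$

*Proof.* We first find a spending level at which influence is expensive. Imagine running steps 1 and 2 without a budget until every feature is bought. Let $Z$ be the sum of the absolute errors of all estimates in this run. There are at most $n^2$ estimates, so (1) gives
$$
\mathbb EZ\le\zeta:=n^2/\sqrt N\le\delta\varepsilon^2/16 .
$$

For $s\ge0$, let $\sigma(s)$ be the record after the longest prefix of purchases with total price at most $s$. Let $\mathcal G_s$ consist of this record and the whole seed used for step 1. Let $\Lambda_s$ be the largest ratio $\hat I_i/c_i$ at this record, or zero if no feature remains.

A purchase of feature $i$ accounts for an interval of length $c_i$ on which $\Lambda_s=\hat I_i/c_i$. Thus $\int_0^\infty\Lambda_s\,ds$ is the sum of the estimated influences of the purchases. By Proposition 2, its expectation is at most $(1-\rho^2)^{-1}+\zeta$. There is therefore a deterministic $s\in[0,B]$ with
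$$
\mathbb E\Lambda_s\le\frac1B\Big(\frac1{1-\rho^2}+\zeta\Big). \tag{2}
$$
Fix this $s$.

Next we bound what $\pi$ adds to $\mathcal G_s$. Run $\pi$ on the same input with an independent seed, and let $V$ be its view. Put $g=T\mathbf f$ and
$$
P=\mathbb E[g(X)\mid\mathcal G_s],\qquad P'=\mathbb E[g(X)\mid\mathcal G_s,V].
$$
Given $\mathcal G_s$, the restriction of $g$ to the unbought features is $TF_{\sigma(s)}$, and $\pi$ acts as a policy on those features. Let $p_i$ be its conditional probability of buying such a feature $i$. Then $\sum_ip_ic_i\le C_s$, where $C_s$ is the conditional expected price of $\pi$ and $\mathbb EC_s=C$.

Let $Z_s\le Z$ be the sum of the absolute estimation errors at $\sigma(s)$. Since $\hat I_i\le\Lambda_sc_i$ for every unbought feature, Proposition 3 gives
$$
\mathbb E\big[|P'-P|^2\mid\mathcal G_s\big]\le\frac{\rho^2}{1-\rho^2}\,(\Lambda_sC_s+Z_s).
$$
Apply Jensen's inequality conditionally, and then Cauchy–Schwarz to $\mathbb E\sqrt{\Lambda_sC_s}$. Using (2) and $C\le B$,
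$$
\begin{aligned}
\mathbb E|P'-P|
&\le\frac{\rho}{\sqrt{1-\rho^2}}\Big(\sqrt{C\,\mathbb E\Lambda_s}+\sqrt\zeta\Big)\\
&\le\frac{\rho}{1-\rho^2}\sqrt{\frac CB}+2\sqrt{\frac\zeta\delta}
\ \le\ \frac1{2\delta}\sqrt{\frac CB}+\frac\varepsilon2 .
\end{aligned}\tag{3}
$$

It remains to compare predictions. For any label $L$ determined by $X$ and the seeds, a fresh noisy copy satisfies $\Pr(L=f(\tilde X))=\mathbb E[g(X)_L]$. This probability is within $\operatorname{NS}_\delta(f)$ of $\Pr(L=f(X))$. Taking $L$ to be the output of $\pi$ gives
$$
1-\operatorname{err}(\pi)\le\mathbb E\max_yP'_y+\operatorname{NS}_\delta(f)
\le\mathbb E\max_yP_y+\mathbb E|P'-P|+\operatorname{NS}_\delta(f).
$$
Taking $L=\arg\max_yP_y$ shows that a label determined by $\mathcal G_s$ equals $f(X)$ with probability at least $\mathbb E\max_yP_y-\operatorname{NS}_\delta(f)$.

The budgeted policy ends at $\sigma(B)$, and $\mathcal G_B$ determines $\mathcal G_s$. The most probable value of $f(X)$ given $\mathcal G_B$ is therefore at least as accurate as that label. Step 3 estimates this conditional law with expected Euclidean error at most $N^{-1/2}$. Choosing its largest entry loses at most $\sqrt{2/N}\le\varepsilon/2$ in expected accuracy. Combining these bounds with (3) proves the theorem. ∎

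The order of purchases depends on neither $B$ nor $\pi$. One run can be interrupted at any budget fixed in advance and still satisfy the corresponding bound.

## 4 Purchases when the classifier is an intersection of halfspaces

Theorem 4 turns a bound on noise sensitivity into a bound on spending. For intersections of halfspaces, the tolerable noise rate falls only logarithmically with the number of conditions. We derive the resulting guarantee and then ask whether any dependence on that number is needed.

We use the following theorem of Kane [10]. There is an absolute constant $\kappa\ge1$ such that, if $h$ is the indicator of an intersection of $d\ge2$ halfspaces on $\{0,1\}^m$ and $u$ is uniform, then
$$
\sum_{j=1}^m\Pr\big(h(u)\ne h(u\oplus e_j)\big)\le\kappa\sqrt{m\ln d}. \tag{4}
$$

**Theorem 5 (A factor independent of the number of features).** *Let $f$ be the indicator of an intersection of $d\ge2$ halfspaces, under any product distribution and any prices. Let $\varepsilon\in(0,1)$ and $C>0$. A policy running in time polynomial in $n$, $\log d$ and $1/\varepsilon$ spends at most*
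$$
O(\varepsilon^{-6}\log^2d)\,C
$$
*on every input. Its error is at most $\operatorname{err}(\pi)+\varepsilon$ for every policy $\pi$ of expected price at most $C$.*

*Proof.* We transfer (4) to product distributions by the standard block argument [16, 2]. Draw independent inputs $X^0,X^1$ and a uniformly random map $b:\{1,\ldots,n\}\to\{1,\ldots,m\}$. For $u\in\{0,1\}^m$, let $X(u)$ have $i$th feature $X_i^{u_{b(i)}}$. Each sum $\sum_iw_i(X(u)_i)$ is affine in $u$, so $h(u)=f(X(u))$ is an intersection of $d$ halfspaces on the cube.

For uniform $u$ and $j$, the pair $(X(u),X(u\oplus e_j))$ has the law of $(X,\tilde X)$ with $\delta=1/m$. Averaging (4) gives
$$
\operatorname{NS}_{1/m}(f)\le\kappa\sqrt{(\ln d)/m}. \tag{5}
$$
Take $m=\lceil36\kappa^2\varepsilon^{-2}\ln d\rceil$ and $B=(3m/(2\varepsilon))^2C$. Apply Theorem 4 with $\delta=1/m$ and accuracy parameter $\varepsilon/3$. Each of its three excess terms is at most $\varepsilon/3$. ∎

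The same proof covers any function of $d$ halfspaces, such as a threshold network with $d$ units in its first layer. A union bound in (5) gives noise sensitivity $O(d/\sqrt m)$. The factor is then $O(\varepsilon^{-6}d^4)$, in time polynomial in $n$, $d$ and $1/\varepsilon$.

The policy can also run on a learned predictor $\hat f$ of any form. If $\hat f$ disagrees with $f$ with probability $\eta$, then $\operatorname{NS}_\delta(\hat f)\le\operatorname{NS}_\delta(f)+2\eta$, and the error bound against $f$ increases by at most $6\eta$.

**Theorem 6 (A power of the logarithm is necessary).** *Consider an intersection of $d$ halfspaces on uniform bits at unit prices, given explicitly as a formula with $d$ clauses, and a number $C$. For every constant $K\ge1$, it is NP-hard to distinguish the following cases.*

1. *Some policy has expected price at most $C$ and error zero.*
2. *Every policy of expected price at most $KC$ has error at least $0.4$.*

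*There is also an absolute $\gamma>0$ such that, for $K=(\log_2d)^\gamma$, no polynomial-time algorithm distinguishes the cases unless NP has deterministic algorithms running in time $2^{(\log s)^{O(1)}}$ on inputs of size $s$.*

The construction rejects an input when any one of many rare patterns occurs. Each pattern can be ruled out by buying one of several pairs of blocks of bits. A cheap policy must choose blocks that serve many patterns at once, which encodes label cover. An error-correcting code prevents the policy from learning about a block by reading only a small part of it. Appendix A gives the proof.

The theorem also limits policies. An efficient policy with expected price at most $KC/2$ and error at most $1/3$ in case 1 would distinguish the cases, since both quantities can be estimated by simulation. This is impossible unless NP has randomized quasi-polynomial-time algorithms. Under that assumption, the best efficient factor at any fixed $\varepsilon\le1/3$ lies between $\Omega((\log d)^\gamma)$ and $O(\log^2d)$.

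## 5 Related work

Research on priced evaluation supplies the question, and the analysis of decision trees supplies the main inequalities. Earlier hardness results mostly concern exact answers or specially chosen distributions.

**Evaluation with priced features.** The closest result is that of Blanc, Lange and Tan [4], whose factor is proportional to total influence. Their selection rule is the case $\delta=0$ of ours. Proposition 1 shows that this rule needs a factor close to $\sqrt n$ already for two halfspaces. Charikar et al. [5] compare spending with the cheapest proof for the realized input, and Kaplan, Kushilevitz and Mansour [11] study attribute costs in learning. The guarantees of [6, 8] require exact answers, which ours do not provide.

**Influences and decision trees.** O'Donnell, Saks, Schramm and Servedio [15] bound a tree's correlation with a function in terms of absolute changes of that function. For a smoothed majority those changes still sum to order $\sqrt n$. The Schramm–Steif argument [18] works with squared changes, which is what allows us to remove $n$. Tracking a squared norm while querying features of high noisy influence is familiar from regularity lemmas [9] and decision tree induction [3]. Proposition 2 is a variant of that idea. Our contribution to the upper bound is the blurred-record rule and the combination of these arguments into a guarantee linear in the competitor's price.

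**Hardness.** Allen et al. [1] explain why exact evaluation of general DNF formulas admits no finite factor unless P equals NP: a policy must recognize tautologies. That argument does not survive a constant allowance for error. Koch, Strassle and Tan [12] prove hardness of properly learning decision trees with queries under general distributions. Theorem 6 instead concerns expected price under the uniform distribution. Its counting step is the usual analysis of label cover with several labels per vertex [13].

## 6 Scope and implications

Someone applying these results needs to know what is being predicted and under which distribution. The error is disagreement with the classifier, averaged over inputs with independent features. Both Propositions 2 and 3 use independence, and we make no claim for correlated features.

Theorem 5 improves the factor in [4] when $n$ is large compared with $\varepsilon^{-8}\log^3d$. For very small $\varepsilon$, or for classifiers of small total influence, the earlier bound can be better. We have not optimized the sample size or the power of $1/\varepsilon$. The exponent $\gamma$ inherits the constants of parallel repetition and is small. We do not determine the best exponent of $\log d$.

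## 7 Conclusion

An efficient policy for an intersection of halfspaces need not lose any factor that grows with the number of features. At constant error it can compete with the best adaptive policy within $O(\log^2d)$, and some power of $\log d$ is computationally necessary. The policy never inspects the halfspaces. It relies only on their tolerance to noise, so the same rule applies to other classifiers with that property.

## Appendix A. Proof of Theorem 6

The main difficulty is to control policies that read parts of many blocks and adapt to what they see. We arrange that a pattern's probability stays unchanged until a substantial part of two matching blocks has been bought. A count of such pairs then bounds the policy's advantage.

**The starting problem.** A label cover instance has a bipartite graph with $\nu$ vertices and edge set $\mathcal E$, and $r$ labels for each vertex. Each edge $e=(u,v)$ has a map $\varphi_e$ from labels of $u$ to labels of $v$. Its $r$ *accepted pairs* are $\{(u,a),(v,\varphi_e(a))\}$. A labelling satisfies $e$ if it selects one of these pairs.

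We use the following standard consequence of the PCP theorem and parallel repetition [7, 17]. There is an absolute $\alpha>0$ such that, for every $\ell\ge1$, a 3SAT formula of size $s$ can be converted in time $s^{O(\ell)}$ into a $D$-regular instance with $r=7^\ell$ and $D=15^\ell$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a fraction $\eta=2^{-\alpha\ell}$.

To obtain this regular form, start from the repeated clause–variable game, whose degrees are $3^\ell$ and $5^\ell$. Replace each vertex by as many copies as its degree, and join all copies of adjacent vertices. This preserves the value. Pad the smaller label set to size $r$.

A set $H$ of vertex–label pairs *covers* an edge if it contains one of its accepted pairs. In the unsatisfiable case, $H$ covers at most
$$
|\mathcal E|\,\eta^{1/3}\Big(\frac{2|H|}{\nu}+1\Big) \tag{6}
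$$
edges. To see this, put $t=\eta^{-1/3}$. Vertices with more than $t$ labels in $H$ meet at most $D|H|/t$ edges. Give each remaining vertex a random one of its labels in $H$, if it has any. Each remaining covered edge is satisfied with probability at least $t^{-2}$, so there are at most $t^2\eta|\mathcal E|$ such edges. Substituting $D=2|\mathcal E|/\nu$ gives (6).

**The construction.** Set
$$
b=\lceil\log_2(100r|\mathcal E|)\rceil,\qquad k=rDb,\qquad m=2k,\qquad q=2^{-rb},\qquad M=\Big\lceil\frac{0.69}{q|\mathcal E|}\Big\rceil .
$$
Choose a $k\times m$ matrix $A$ over $\mathbb F_2$ such that every nonempty sum of its rows has more than $m/10$ ones. It can be built in time $2^{O(m)}$ by choosing each row at Hamming distance more than $m/10$ from the span of the earlier rows. A ball of that radius has at most $2^{0.47m}$ points, and $2^{k}2^{0.47m}<2^m$, so a choice always exists.

Make $M$ copies of the instance. In each copy, give every vertex–label pair its own *block* $x$ of $m$ uniform bits. Split $Ax$ into $rD$ *words* of $b$ bits. The block belongs to at most $rD$ accepted pairs, so we can assign a different word to each of them.

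The *check* for an accepted pair passes if its two assigned words are equal. Each edge in each copy defines a *pattern*, which occurs if all $r$ of its checks pass. Let $f=1$ exactly when no pattern occurs, and put $C=2M\nu m$.

A pattern depends on at most $w=2rm$ bits. Write one clause to forbid each assignment of these bits on which it occurs. Each clause is a halfspace, and $f$ is their intersection.

Since $A$ has full row rank, all words are independent and uniform. No word is used twice, so the patterns are independent, each with probability $q$. We have $q|\mathcal E|\le0.01$ and hence $qM|\mathcal E|\in[0.69,0.70]$. It follows that
$$
p_0:=\Pr(f=1)=(1-q)^{M|\mathcal E|}\in[0.49,0.51].
$$

**The satisfiable case.** In each copy, buy the $\nu$ blocks of a labelling that satisfies every edge. This decides one check of each pattern. If that check passes, which has probability $2^{-b}$, buy the remaining bits of the pattern. The policy determines $f$ exactly. Its expected price is at most
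$$
M\big(\nu m+|\mathcal E|\,2^{-b}\cdot2rm\big)\le C .
$$

**The unsatisfiable case.** Consider any policy and its final view $V$. Call a block *open* if more than $m/10$ of its bits have been bought. Call a pattern *touched* if both blocks of one of its checks are open, and let $Q$ be the number of touched patterns.

Given $V$, the blocks are independent and their unbought bits are uniform. In a block that is not open, every nonempty sum of rows of $A$ involves an unbought bit. Its vector $Ax$ is therefore still uniform.

For each check of each untouched pattern, select one of its words from a block that is not open. The selected words are distinct, jointly uniform, and independent of all other words. The untouched patterns thus remain independent, each with probability $q$. Writing $p_V=\Pr(f=1\mid V)$, we get
$$
p_V\le(1-q)^{M|\mathcal E|-Q}\le p_0+qQ .
$$
Since $\mathbb Ep_V=p_0$, this implies $\mathbb E|p_V-p_0|\le2q\,\mathbb EQ$. The policy's error is at least
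$$
\mathbb E\min\{p_V,1-p_V\}\ge0.49-2q\,\mathbb EQ. \tag{7}
$$

Put $K_\ell=\eta^{-1/3}/1000$, and take $\ell$ large enough that $K_\ell\ge1$. A policy of expected price at most $K_\ell C$ opens at most $10K_\ell C/m=20K_\ell M\nu$ blocks in expectation. Apply (6) to the open blocks in each copy and sum. This gives
$$
q\,\mathbb EQ\le qM|\mathcal E|\,\eta^{1/3}(40K_\ell+1)\le0.7\cdot\frac{41}{1000}<0.03 .
$$
By (7), the error exceeds $0.4$.

**The size of the reduction.** We have $b=O(\ell\log s)$ and $w=4r^2Db=2^{O(\ell)}\log s$. Since $M|\mathcal E|\le2^{rb}$, the number of clauses satisfies $\log_2d\le rb+w\le2w$. The whole construction takes time $2^{O(w)}$.

For a constant $K$, choose a constant $\ell$ with $K_\ell\ge K$. The reduction then takes polynomial time, which proves NP-hardness.

For the second claim, take $\ell=\lceil\log_2\log_2s\rceil$. Then $2w\le(\log_2s)^\beta$ for an absolute $\beta$ and all large $s$, so the reduction takes quasi-polynomial time. Also $K_\ell\ge(\log_2s)^{\alpha/3}/1000$. With $\gamma=\alpha/(4\beta)$, we obtain $K_\ell\ge(\log_2d)^\gamma$ for all large $s$. ∎
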